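\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\matches}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tra}{\mathrm{tra}}
\newcommand{\mat}{\mathrm{mat}}
\newcommand{\per}{\mathrm{per}}
\newcommand{\vip}{v^{\mathrm{IP}}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}

\title{Integrality Gaps of Formulations\\ for Round Robin Tournaments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

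\begin{abstract}
The matching formulation for scheduling a round robin tournament is known to be stronger than the traditional and the permutation formulation. We show that, for large tournaments, it also has a strictly better worst-case integrality gap. Measure the saving of a solution against the average cost of a schedule. With $n\geq 6$ teams, an optimal schedule may realize only a fraction $\frac{2n-8}{3n-9}<\frac23$ of the saving of the traditional relaxation. For all large $n$ and arbitrary costs, it realizes at least a fraction $0.667$ of the saving of the matching relaxation. We also determine, for every $n$, the largest factor by which the savings of the two relaxations can differ. The proof yields randomized $0.667$-approximation algorithms for maximum profit tournaments and for maximum weight Latin squares. Finally, we extend the comparison to $k$-round robin tournaments, where the two fractions tend to $\frac23$ and $1$ as $k$ grows.
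\end{abstract}

\section{Introduction}

Round robin tournaments are commonly scheduled by integer programming, and the quality of the linear relaxation matters for this approach. The traditional formulation has one variable for each match and round; see Trick~\cite{Trick} and Briskorn and Drexl~\cite{BD}. The problem is NP-hard and closely related to planar three-index assignment, see Briskorn et al.~\cite{BDS}. Van Doornmalen, Hojny, Lambers and Spieksma~\cite{DHLS} introduced the matching formulation and the permutation formulation. Their main theorem states that the permutation relaxation is equivalent to the traditional one, and that for $n\geq6$ teams the matching relaxation is never worse and on some instance better.

That theorem does not say how large the improvement can be, and it does not bound the distance of any relaxation from the integer optimum. In particular, it leaves open whether the matching formulation is any better in the worst case.

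The closest guarantees we are aware of concern Latin squares, the bipartite analogue of schedules. Gomes et al.~\cite{GRS} round a relaxation with matching variables to approximate the extension of partial Latin squares within a factor $1-1/e\approx0.632$. For non-negative weights, Kawase et al.~\cite{KRS} obtain the factor $1-1/e$ if the square may remain partial, and $(1-1/e)/4\approx0.158$ if it must be complete. The traditional formulation can lose a factor $\frac23$. To separate the formulations, we therefore have to raise $1-1/e$ above $\frac23$, and to complete a partial schedule at almost no loss.

In this paper, we do both. Let $\bar v$ be the average cost of a schedule, let $\vip$ be the optimal cost, and let $v_\tra$ and $v_\mat$ be the values of the two relaxations. We prove that every instance with sufficiently many teams satisfies
\[
 \bar v-\vip\ \geq\ 0.667\,(\bar v-v_\mat),
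\]
whereas for every even $n\geq6$ some instance satisfies
\[
 \bar v-\vip\ =\ \tfrac{2n-8}{3n-9}\,(\bar v-v_\tra)\ <\ \tfrac23\,(\bar v-v_\tra).
\]
Our rounding uses the fair contention resolution rule of Feige and Vondr\'ak~\cite{FV} and the exponential attenuation of Lee and Singla~\cite{LS}. The idea of passing $1-1/e$ by giving unclaimed items a second chance is also from~\cite{FV}; see Derakhshan and Farhadi~\cite{DF} for a related use. To reach $\frac23$, we let priorities be shared along alternating paths. Further tools are credited where they are used.

Section~\ref{sec:models} recalls the problem and its formulations. Section~\ref{sec:strength} proves the main result, Theorem~\ref{th:main}. Section~\ref{sec:alg} derives the approximation algorithms, which raise both factors of~\cite{KRS} to $0.667$. Section~\ref{sec:kRR} treats $k$-round robin tournaments, and Section~\ref{sec:conclusion} lists open questions.

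\section{Problem definition and formulations}\label{sec:models}

Let $T$ be a set of $n\geq6$ teams, with $n$ even. Let $\matches$ be the set of \emph{matches}, that is, of edges of the complete graph on $T$, and let $R$ be a set of $n-1$ rounds. A \emph{fixture} is a pair $\tau=(\{i,j\},r)\in\matches\times R$. It uses three \emph{resources}: the match $\{i,j\}$ and the \emph{slots} $(i,r)$ and $(j,r)$. Each resource is used by $n-1$ fixtures, and two fixtures share at most one resource.

A \emph{partial schedule} is a set of fixtures that uses each resource at most once. An unused resource is \emph{free}, and a fixture is \emph{free} if its three resources are. Team $i$ is \emph{idle} in round $r$ if $(i,r)$ is free. A \emph{schedule} is a partial schedule without free resources.

\begin{problem}[SRR]
Given an integral cost $c_\tau$, of arbitrary sign, for each fixture $\tau$, find a schedule of minimum total cost.
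\end{problem}

For a vector $x$ indexed by fixtures and a resource $p$, let $x(p)$ be the sum of $x_\tau$ over the fixtures using $p$. The relaxation of the \emph{traditional formulation} minimizes $c\cdot x$ over
\[
 P_\tra=\{x\geq0: x(p)=1\text{ for every resource }p\}.
\]
The \emph{matching formulation} selects a perfect matching for each round, so that each match is covered once. Its relaxation minimizes $c\cdot x$ over
\[
 P_\mat=\{x\in P_\tra: x_{\cdot,r}\text{ is a convex combination of perfect matchings for each }r\in R\}.
\]
The \emph{permutation formulation} selects an order of opponents for each team, consistently between teams. We write $v_\tra$, $v_\mat$, $v_\per$ for the values of the relaxations. By~\cite{DHLS}, all three can be solved in polynomial time, and $v_\per=v_\tra\leq v_\mat\leq\vip$.

Let $b$ be the vector with all entries $1/(n-1)$. By symmetry, $b$ is the expected incidence vector of a uniformly random schedule, so $\bar v=c\cdot b$.

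We use Edmonds' theorem~\cite{Edmonds} in two forms. A non-negative edge vector of a multigraph is a convex combination of matchings if and only if all degrees are at most $1$ and each odd vertex set $U$ spans weight at most $(|U|-1)/2$. It is a convex combination of perfect matchings if and only if all degrees equal $1$ and weight at least $1$ leaves each odd set.

\section{Comparing the formulations in the worst case}\label{sec:strength}

Adding a constant to all costs does not change the problem, but it changes the quotient of the integer and the linear optimum. We therefore measure all values from $\bar v$.

\begin{definition}
The \emph{integrality ratio} $\rho_f(n)$ of a formulation $f$ is the largest number $\rho$ such that $\bar v-\vip\geq\rho\,(\bar v-v_f)$ for every instance with $n$ teams.
\end{definition}

We first bound the ratio of the traditional formulation from above. We then round a point of $P_\mat$ to a partial schedule, make this rounding local, and complete its result. Theorem~\ref{th:main} collects the conclusions.

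\subsection{The traditional formulation}

Put $\lambda_n=\frac{2n-8}{3n-9}$, and note that $\frac49\leq\lambda_n<\frac23$.

\begin{lemma}\label{lem:compare}
Every instance satisfies $\bar v-v_\mat\geq\lambda_n(\bar v-v_\tra)$. For every even $n\geq6$, there is an instance with $\bar v-\vip=\bar v-v_\mat=\lambda_n(\bar v-v_\tra)>0$.
\end{lemma}
\begin{proof}
Let $x\in P_\tra$, and let $U\subseteq T$ be odd with $3\leq|U|\leq n-3$. In each round, the weight of $b$ leaving $U$ is at least $3(n-3)/(n-1)=1/(1-\lambda_n)$. The other odd cuts are covered by the degree equations. Hence $\lambda_nx+(1-\lambda_n)b\in P_\mat$, which gives the inequality.

Now let $U=\{1,2,3\}$. Give cost $1$ to the matches leaving $U$ in round $1$, and cost $0$ to all other fixtures. Then $\bar v=1/(1-\lambda_n)$ and $v_\mat\geq1$. Every perfect matching is the first round of some schedule, so $\vip=v_\mat=1$. Let $x_{m,1}=\frac12$ on the triangle on $U$ and on a cycle through $T\setminus U$, and $x_{m,1}=0$ elsewhere. For $r\neq1$, let $x_{m,r}=(1-x_{m,1})/(n-2)$. This point lies in $P_\tra$, so $v_\tra=0$. Finally, $\bar v-1=\lambda_n\bar v$.
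\end{proof}

\subsection{Rounding the matching formulation}\label{sec:bidding}

Fix an integer $L>4$. In a multigraph of maximum degree at most two, we \emph{elect leaders} as follows. Each edge draws an independent uniform label from $[0,1]$. The \emph{leader} of an edge is the edge of smallest label within distance $L$ of it in the line graph. An edge is \emph{calm} if all adjacent edges have the same leader as it has. The balls of radius $L$ around two adjacent edges either coincide, or differ in at most two edges and together contain at least $L$ edges. Thus each edge is calm with probability at least $1-4/L$.

Let $N_r$, $r\in R$, be independent random matchings. Put $u_{m,r}=\Pr(m\in N_r)$, and assume that $u(m)\leq1$ for each match $m$. For each $m$, add a dummy round whose matching is $\{m\}$ with probability $1-u(m)$ and empty otherwise. Dummy rounds are discarded at the end. We may thus assume that $\sum_su_{m,s}=1$.

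Let $\theta=0.825$. Call $m$ \emph{flat} if $\prod_s(1-\theta u_{m,s})>1/e$, and \emph{peaked} otherwise. For peaked $m$, choose $\theta_m\in(0,\theta]$ with $\prod_s(1-\theta_mu_{m,s})=1/e$. The rounds now bid for matches. All coins below are independent.

\paragraph{Times.}
For each round $s$, draw an independent copy $N'_s$ of $N_s$ and elect leaders in the symmetric difference $N_s\triangle N'_s$. Each edge of this graph draws a new uniform number from $[0,1]$, and the \emph{time} of an edge is the number drawn by its leader. A match in $N_s\cap N_s'$ gets two independent uniform times, one for each matching. Given the matchings and the leaders, all times are uniform, and any two are identical or independent.

\paragraph{First phase.}
Let $m\in N_s$ have time $t$. If $m$ is flat, round $s$ makes a \emph{first bid} for $m$ with probability $e^{-u_{m,s}t}$, and the earliest bid wins $m$. If $m$ is peaked, $s$ makes a first bid if and only if $t\leq\theta_m$. In this case, $m$ draws a round $j$ with probability $u_{m,j}$. The winner is uniform among the bidders other than $j$, and is $j$ if $j$ is the only bidder. This is the rule of~\cite{FV}.

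\paragraph{Second phase.}
If $m\in N'_s$ has time $t$, round $s$ makes a \emph{second bid} for $m$ with probability $e^{-u_{m,s}(1-t)}$. A match without first bids is offered to its \emph{latest} second bidder. That round accepts unless it has won an adjacent match in the first phase.

\medskip
The won and the accepted matches form a partial schedule $S_0$. Its analysis needs one numerical estimate.

\begin{lemma}\label{lem:numerical}
Let $\Phi(u)=\int_0^1e^{-t}(e^{ut}-1)^2\,dt$. If $m$ is flat, then $\sum_s\Phi(u_{m,s})\leq0.091$.
\end{lemma}
\begin{proof}
Let $\Psi(u)=-\ln(1-\theta u)-\theta u=\sum_{j\geq2}\theta^ju^j/j$. Flatness means that $\sum_s\Psi(u_{m,s})<1-\theta=0.175$. It suffices to show that $\Phi\leq0.52\,\Psi$ on $[0,1]$. We have
\[
 \Phi(u)=\sum_{j\geq2}\frac{2^j-2}{j!}I_ju^j,\qquad I_j=\int_0^1t^je^{-t}\,dt.
\]
Here $I_2=2-5/e$, $I_3=6-16/e$ and $I_4=24-65/e$. The terms of degree at most four in $0.52\,\Psi-\Phi$ therefore sum to at least $u^2(0.016-0.017u+0.008u^2)\geq0$. For $j\geq5$, we have $I_j\leq1/(ej)$ and $(2/\theta)^j/j!<1<0.52e$, so all other coefficients are positive.
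\end{proof}

\begin{lemma}\label{lem:bidding}
Every fixture satisfies $\Pr((m,r)\in S_0)\geq0.6672\,(1-4/L)\,u_{m,r}$.
\end{lemma}
\begin{proof}
Write $u_s=u_{m,s}$, and let $\sigma_s$ be the probability that $s$ makes a first bid for $m$.

\emph{The first phase.} If $m$ is flat, $s$ bids before time $t$ with probability $1-e^{-u_st}$. Hence $\prod_s(1-\sigma_s)=1/e$, and $r$ wins with probability $\int_0^1u_re^{-t}dt=(1-1/e)u_r$. If $m$ is peaked, then $\sigma_s=\theta_mu_s$, and again $\prod_s(1-\sigma_s)=1/e$. With $Q(t)=\prod_{s\neq r}(1-\sigma_st)$, round $r$ wins with probability
\[
 \sigma_r\Big(\sum_{j\neq r}u_j\int_0^1\prod_{s\neq r,j}(1-\sigma_st)\,dt+u_rQ(1)\Big)
 =u_r\big(1-Q(1)+\sigma_rQ(1)\big)=(1-1/e)u_r.
\]

\emph{Offers.} Fix $t\in[0,1]$. For $s\neq r$, let $C_s$ be the event that $s$ makes a second bid for $m$ later than $t$. Then $\Pr(C_s)=1-e^{-u_s(1-t)}$. This event is independent of whether $s$ makes a first bid for $m$, because $N_s$ and $N_s'$ are independent and a common match has independent times. Let $A_s$ be the event that $s$ makes neither of these two bids. Suppose that $m\in N'_r$ has time $t$ and that $r$ makes no first bid for $m$. Then $m$ is offered to $r$ precisely if $r$ makes its second bid and all $A_s$ occur. This has probability
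\begin{equation}\label{eq:offer}
 e^{-u_r(1-t)}\prod_{s\neq r}(1-\sigma_s)e^{-u_s(1-t)}=\frac{e^{t-1}}{e(1-\sigma_r)}.
\end{equation}

\emph{Acceptance.} Condition on $N_r$, $N'_r$ and their leaders, with $m\in N'_r\setminus N_r$ calm. Let $\Pr^*$ denote probability conditioned also on $m$ having time $t$ and being offered to $r$. Different rounds remain independent under $\Pr^*$. Let $g(t)$ be the $\Pr^*$-probability that $r$ accepts. We claim that
\begin{equation}\label{eq:accept}
 \int_0^1e^{t-1}g(t)\,dt\geq0.0954.
\end{equation}

Let $m'$ and $m''$ be the matches of $N_r$ adjacent to $m$, if they exist. They lie in $N_r\triangle N_r'$ and thus have time $t$. Suppose that $m'$ is flat. Let $B'_r$ be the event that $r$ makes no first bid for $m'$. For $s\neq r$, let $B'_s$ be the event that $s$ makes a first bid for $m'$ before $t$. If any of these events occurs, $r$ does not win $m'$. We have
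\begin{equation}\label{eq:block}
 {\Pr}^*(B'_s)\geq1-e^{-u_{m',s}t}\qquad\text{for all }s.
\end{equation}
For $s=r$, this holds with equality. For $s\neq r$, the event $B'_s$ excludes a first bid of $s$ for $m$, as $N_s$ is a matching. Given the matchings and leaders of round $s$, the events $B'_s$ and $C_s$ are disjoint if the two times involved are identical, and independent otherwise. Since $N_s$ and $N'_s$ are independent, it follows that $\Pr(B'_s\cap C_s)\leq\Pr(B'_s)\Pr(C_s)$. Hence
\[
 \Pr(B'_s\cap A_s)\geq\Pr(B'_s)(1-\Pr(C_s))\geq\Pr(B'_s)\Pr(A_s),
\]
which proves~\eqref{eq:block}. In particular, $r$ fails to win $m'$ with probability at least $1-e^{-t}$. If $m''$ is flat, define $B''_s$ in the same way.

Suppose first that one of $m',m''$ is peaked or does not exist. For $t>\theta$, round $r$ certainly does not win that match, so $g(t)\geq1-e^{-t}$. The integral in~\eqref{eq:accept} is then at least
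\[
 1-e^{-0.175}-0.175/e>0.096.
\]

Suppose next that both are flat. Using extra independent coins, shrink the events $B'_s$ and $B''_s$ until~\eqref{eq:block} and its analogue are equalities. Put $\kappa'_s=e^{u_{m',s}t}-1$ and $\kappa''_s=e^{u_{m'',s}t}-1$. By a union bound within each round, the probability that none of the events occurs is at least
\[
 \prod_s\big(e^{-u_{m',s}t}+e^{-u_{m'',s}t}-1\big)_+
 =e^{-2t}\prod_s(1-\kappa'_s\kappa''_s)_+\geq e^{-2t}\Big(1-\sum_s\kappa'_s\kappa''_s\Big).
\]
Inclusion--exclusion gives
\[
 g(t)\geq(1-e^{-t})^2-\tfrac12e^{-2t}\sum_s\big((\kappa'_s)^2+(\kappa''_s)^2\big).
\]
By Lemma~\ref{lem:numerical}, the integral in~\eqref{eq:accept} is at least $(e-2-1/e-0.091)/e>0.0954$. This proves the claim.

\emph{Summing up.} The match $m$ lies in $N'_r\setminus N_r$ and is calm with probability at least $(1-4/L)u_r(1-u_r)$. With probability $u_r(u_r-\sigma_r)$, it lies in $N_r\cap N'_r$ and $r$ makes no first bid for it. In the latter case every offer is accepted, so~\eqref{eq:accept} holds with $g=1$. By~\eqref{eq:offer}, the second phase contributes at least
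\[
 \Big(1-\frac4L\Big)u_r\,\frac{(1-u_r)+(u_r-\sigma_r)}{e(1-\sigma_r)}\cdot0.0954=\Big(1-\frac4L\Big)\frac{0.0954}{e}\,u_r.
\]
The lemma follows from $1-1/e+0.0954/e>0.6672$.
\end{proof}

\subsection{Making the rounding local}

A partial schedule can only be completed if its free resources fit together. We ensure this by limiting the dependence between resources.

\begin{definition}
A random partial schedule is \emph{$\Lambda$-local} if (i) each fixture is free with probability at least $1/\Lambda$, and (ii) there is a graph $H$ on the resources, of maximum degree at most $\Lambda$, such that the states (free or used) of two disjoint sets of resources are independent whenever no edge of $H$ joins the sets.
\end{definition}

For a multigraph, let $\chi'$ be the chromatic index. Let $\chi'_f$ be the maximum of the largest degree and of $2|E[U]|/(|U|-1)$ over odd sets $U$ with $|U|\geq3$. Kahn~\cite{Kahn} proved that $\chi'\leq(1+o(1))\chi'_f$ as $\chi'_f\to\infty$, uniformly over all multigraphs.

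\begin{lemma}\label{lem:local}
Let $\alpha=0.6671$ and $0<\eta<1$. There is a constant $\Lambda=\Lambda(\eta)$ such that, for every $n$ and $x\in P_\mat$, there is a random vector $\xi$ with $\E\xi\leq x$ and the following property. For each value of $\xi$, there is a $\Lambda$-local random partial schedule $S$ with $\Pr(\tau\in S)=\alpha\xi_\tau$ for all $\tau$, in which each resource is free with a probability within $2\eta$ of $1-\alpha$.
\end{lemma}
\begin{proof}
Let $J=2^h\geq12/\eta^2$ be large in terms of $\eta$. We first round $y=(1-\eta)Jx$ by the method of Beck and Fiala~\cite{BF}. Call a resource active if more than three of its entries are currently fractional. As long as there are fractional entries, they outnumber the active resources. So some non-zero direction, supported on these entries, preserves the sums at all active resources. Move along it, forwards or backwards, until another entry becomes integral, choosing the probabilities so that the move has mean zero. We end with an integral vector $w\geq0$ satisfying
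\[
 \E w=y,\qquad |w_\tau-y_\tau|\leq1,\qquad|w(p)-y(p)|\leq3.
\]
Put $\xi=w/J$, so that $1-5\eta/4\leq\xi(p)\leq1-3\eta/4$. From now on, $\xi$ is fixed.

Let $G_r$ be the multigraph with $w_{m,r}$ copies of each match $m$. Its degrees are at most $(1-3\eta/4)J$. For odd $U$ with $|U|\geq4/\eta$, this implies $2|E[U]|/(|U|-1)\leq(1-\eta/2)J$. For smaller odd $U$, the assumption $x\in P_\mat$ gives
\[
 \frac{2|E[U]|}{|U|-1}\leq(1-\eta)J+|U|\leq(1-\eta/2)J.
\]
By Kahn's theorem, $G_r$ splits into $J$ matchings, some possibly empty.

We merge these matchings in pairs along a binary tree of depth $h$, in the spirit of Chekuri et al.~\cite{CVZ}. To merge two matchings, elect leaders in their disjoint union, and let each edge flip a fair coin naming one of the two matchings. Keep an edge if it is calm and the coin of its leader names its own matching. The kept edges form a matching, and each edge is kept with probability between $(1-4/L)/2$ and $1/2$. The final matching $N_r$ therefore satisfies
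\[
 (1-4/L)^h\xi_{m,r}\leq\Pr(m\in N_r)\leq\xi_{m,r}.
\]
Do this independently for all rounds and apply Lemma~\ref{lem:bidding}. If $L$ is large in terms of $h$, then $\Pr(\tau\in S_0)\geq0.66715\,\xi_\tau$. Obtain $S$ by keeping each $\tau\in S_0$ independently with probability $\alpha\xi_\tau/\Pr(\tau\in S_0)$. The marginals are as claimed, and $p$ is free with probability $1-\alpha\xi(p)$. Each fixture of $S_0$ is deleted with probability at least $10^{-5}$, so every fixture is free with probability at least $10^{-15}$.

For the independence condition, join two fixtures in the support of $\xi$ if they share a resource. This graph $\Gamma$ has maximum degree at most $3J$. All labels, numbers and coins can be drawn in advance, independently, and attached to fixtures of $\Gamma$ or to their matches. Whether $\tau\in S$ depends only on the choices attached within a distance of $\tau$ in $\Gamma$ that is bounded in terms of $h$ and $L$. Join two resources in $H$ if their states depend on a common choice. The degrees of $H$ are then bounded in terms of $\eta$ alone.
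\end{proof}

\subsection{Completing a partial schedule}\label{sec:completion}

We complete $S$ in two steps: we use up almost all free resources, and then repair the remainder. Asymptotic notation refers to $n\to\infty$ with the other parameters fixed, and is uniform over fixtures and resources. The first step uses a martingale rescaling of the kind known from online edge coloring, see Blikstad et al.~\cite{BSVW}.

\begin{lemma}\label{lem:fill}
Fix $\mu,\Lambda>0$. Let $0\leq\pi_\tau\leq\Lambda/(n-1)$ for all fixtures and $\pi(p)\leq1-\mu$ for all resources. There is a random partial schedule $S'$ with $(1-o(1))\pi_\tau\leq\Pr(\tau\in S')\leq\pi_\tau$ for all $\tau$. Moreover, with probability $1-o(1)$, for every team and every round, the number of its fixtures in $S'$ is within $o(n)$ of the sum of $\pi$ over all its fixtures.
\end{lemma}
\begin{proof}
Process the rounds in the order $1,\dots,n-1$. Let $a_{m,r}=1-\sum_{s<r}\pi_{m,s}\geq\mu$. Put $X_{m,r}=1/a_{m,r}$ if $m$ is unused before round $r$, and $X_{m,r}=0$ otherwise. In round $r$, consider the edge vector $(\pi_{m,r}X_{m,r})_m$. If one of its degrees exceeds $1-\mu/2$, stop and freeze $X$.

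Otherwise, the vector satisfies Edmonds' conditions: odd sets of size at least $2/\mu$ by the degree bound, and smaller ones because all entries are $O(1/n)$. Choose a random matching for round $r$ with these marginals. We take a distribution of minimum expected squared size. The sizes of its matchings differ by at most one, since otherwise an exchange along an augmenting path would decrease this expectation.

For each $m$, the sequence $X_{m,r}$ is a martingale that starts at $1$ and lies in $[0,1/\mu]$. Fix a team $i$ and coefficients $\omega_m\in[0,1]$. In one round, at most one $X_{m,r}$ with $i\in m$ drops to zero, and the others increase by at most $1/\mu^2$ in total. By Azuma's inequality, $\sum_{m\ni i}\omega_mX_{m,r}$ stays within $n^{2/3}$ of its initial value, except with probability $\exp(-\Omega(n^{1/3}))$.

Apply this for each slot $(i,r)$ with $\omega_m=(n-1)\pi_{m,r}/\Lambda$. With probability $1-o(1)$, the degree of each $i$ in each round $r$ is $\pi((i,r))+O(n^{-1/3})$. Then the process does not stop, and all rounds have the claimed size. The choice $\omega_m=1-\pi(m)$ counts the matches of $i$ that are unused at the end, which gives the claim for teams. Finally, $\Pr((m,r)\in S')$ equals $\pi_{m,r}$ times the expectation of $X_{m,r}$ on the event that round $r$ is carried out. This expectation lies between $1-o(1)$ and $1$.
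\end{proof}

The second step rests on an embedding theorem, which for $k=1$ goes back to Cruse~\cite{Cruse}. We include the standard argument, in a form that also serves Section~\ref{sec:kRR}.

\begin{lemma}\label{lem:embed}
Let there be $k(n-1)$ rounds, and let $D\subseteq T$. Suppose that each pair of teams in $T\setminus D$ is scheduled exactly $k$ times, with no team playing twice in a round, and that nothing else is scheduled. If each round has at most $|D|$ idle teams in $T\setminus D$, then the assignment extends to one in which every pair in $T$ meets $k$ times and every team plays once per round.
\end{lemma}
\begin{proof}
We use induction on $d=|D|$, the case $d=0$ being trivial. Join each team of $T\setminus D$ to the $kd$ rounds in which it is idle, and give each such edge weight $1/d$. By integrality of bipartite flows, we can select $k$ edges at each team and at most one edge at each round, with exactly one at each round having $d$ idle teams. Let one team of $D$ play according to the selected edges, and remove it from $D$. A round with a selected edge now has at most $d-1$ idle teams outside $D$. Any other round had at most $d-2$, because its number of idle teams had the parity of $d$, and so it now has at most $d-1$.
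\end{proof}

\begin{lemma}\label{lem:repair}
Fix $0<\eps\leq1/8$, and let $n$ be large. Let $S$ be a partial schedule in which each team has at most $\eps^3n$ free matches and each round has at most $\eps^3n$ idle teams. Let $\varphi(\tau)$ be the number of free resources of $\tau$. There is a random schedule $Z$ with
\[
 \Pr(\tau\in Z)\leq\frac{7\eps+4\varphi(\tau)/\eps^2}{n}\qquad\text{for all }\tau\notin S.
\]
\end{lemma}
\begin{proof}
Put each team into $D$ independently with probability $\eps$. With probability $1-o(1)$:
\begin{enumerate}
\item[(a)] $|D|\geq\eps n/2+1$;
\item[(b)] each round of $S$ has at least $\eps^3n/2$ matches inside $D$;
\item[(c)] for each free match $\{i,j\}$, there are at least $\eps^2n/2$ rounds in which both $i$ and $j$ have an opponent in $D$.
\end{enumerate}
Indeed, (a) and (b) follow from Chernoff bounds. The count in (c) has mean at least $\eps^2(n-1-2\eps^3n)$, and each team affects it by at most two, so the bounded differences inequality applies. If one of the conditions fails, let $Z$ be a uniformly random schedule.

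Otherwise, delete all fixtures involving $D$. Insert the free matches inside $T\setminus D$ one at a time, each in a uniformly random round in which both teams are idle. By (c), there are always at least $\eps^2n/2-2\eps^3n\geq\eps^2n/4$ choices. By (b), each round has at most $\eps^3n+(|D|-\eps^3n)=|D|$ idle teams outside $D$. Complete the schedule by Lemma~\ref{lem:embed}, and permute the teams of $D$ uniformly at random.

Let $\tau=(\{i,j\},r)\notin S$. The case $i,j\notin D$ contributes at most $4/(\eps^2n)$ to $\Pr(\tau\in Z)$ if $\{i,j\}$ is free in $S$, and nothing otherwise. If $i\notin D$ and $j\in D$, then $\tau\in Z$ requires that $(i,r)$ is free in $S$, or that the opponent of $i$ in round $r$ of $S$, which is not $j$, lies in $D$. The permutation then produces $\tau$ with probability $1/|D|$. So this case contributes at most $2/n$ if $(i,r)$ is free, and at most $2\eps/n$ otherwise. The same holds with $i$ and $j$ exchanged. The case $i,j\in D$ contributes at most $\eps^2\cdot2/(\eps n)$, and failure of (a)--(c) contributes $o(1/n)$. Adding these bounds proves the lemma.
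\end{proof}

\begin{proposition}\label{prop:complete}
Fix $0<q<1$, $0<\eps\leq1/8$ and $\Lambda$, put $\delta=q\eps^3/5$, and let $n$ be large. Let $S$ be a $\Lambda$-local random partial schedule in which each resource $p$ is free with probability $f_p\in[q-\delta,q+\delta]$. There is a random schedule $Z$ with
\[
 \Pr(\tau\in Z)\leq\Pr(\tau\in S)+\frac{q+20\eps}{n-1}\qquad\text{for all }\tau.
\]
\end{proposition}
\begin{proof}
Let $f_\tau\geq1/\Lambda$ be the probability that $\tau$ is free. Define
\[
 \pi_\tau=\frac{q-2\delta}{(n-1)f_\tau}\quad\text{if $\tau$ is free in $S$},\qquad\pi_\tau=0\quad\text{otherwise}.
\]
Then $\E\pi_\tau\leq q/(n-1)$ and $\pi_\tau\leq\Lambda/(n-1)$.

Fix a resource $p$. For each $\tau$ using $p$, let $Y_\tau$ indicate that the two other resources of $\tau$ are free. These pairs of resources are disjoint, and at most $\Lambda$ of them contain a neighbor of $p$ in $H$. For all other pairs, $f_\tau=f_p\,\E Y_\tau$. Hence $\sum_\tau Y_\tau/f_\tau$ has mean $(n-1)/f_p+O(1)$. Each pair is joined in $H$ to at most $2\Lambda$ others, so the $Y_\tau$ split into at most $2\Lambda+1$ classes of mutually independent variables. Apply Hoeffding's inequality to each class and take a union bound over $p$. With probability $1-o(1)$, every free resource satisfies
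\[
 \pi(p)=\frac{q-2\delta}{f_p}+o(1)\in\big[1-\tfrac45\eps^3,\ 1-\tfrac\delta2\big].
\]

In this case, take $S'$ from Lemma~\ref{lem:fill} with $\mu=\delta/2$; otherwise let $S'=\emptyset$. Then $S\cup S'$ is a partial schedule, and $\Pr(\tau\in S')\leq q/(n-1)$. Each resource is free in $S\cup S'$ with probability at most $\frac45\eps^3+o(1)\leq\eps^3$. With probability $1-o(1)$, each team has at most $\frac45\eps^3n+o(n)$ free matches, and the same bound holds for the idle teams of each round. We then apply Lemma~\ref{lem:repair} to $S\cup S'$; otherwise we take a uniformly random schedule. As $\E\varphi(\tau)\leq3\eps^3$, we obtain
\[
 \Pr(\tau\in Z)\leq\Pr(\tau\in S)+\frac{q+7\eps+12\eps+o(1)}{n-1}.\qedhere
\]
\end{proof}

\subsection{The integrality ratios}

We can now combine the results of this section.

\begin{theorem}\label{th:main}
For every even $n\geq6$,
\[
 \lambda_n\,\rho_\mat(n)\ \leq\ \rho_\tra(n)=\rho_\per(n)\ \leq\ \lambda_n=\frac{2n-8}{3n-9}\ <\ \frac23.
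\]
For every sufficiently large even $n$,
\[
 \rho_\mat(n)\ \geq\ 0.667\ >\ \frac23.
\]
\end{theorem}
\begin{proof}
The first statement follows from Lemma~\ref{lem:compare} and $v_\per=v_\tra$. For the second, let $x\in P_\mat$ be optimal. Put $\alpha=0.6671$, $q=1-\alpha$ and $\eps=10^{-6}$. Apply Lemma~\ref{lem:local} with $\eta=\delta/2$, and then Proposition~\ref{prop:complete} for each value of $\xi$. This gives a random schedule whose expected incidence vector $z$ satisfies
\begin{equation}\label{eq:marginals}
 z\leq\alpha x+(1-\alpha+20\eps)\,b.
\end{equation}
The difference of the two sides is non-negative and sums to $20\eps$ at every resource. It thus equals $20\eps x'$ for some $x'\in P_\tra$. By Lemma~\ref{lem:compare},
\[
 \bar v-c\cdot x'\leq\bar v-v_\tra\leq\tfrac94(\bar v-v_\mat).
\]
Consequently,
\[
 \bar v-\vip\geq\bar v-c\cdot z=\alpha(\bar v-v_\mat)-20\eps(\bar v-c\cdot x')\geq(\alpha-45\eps)(\bar v-v_\mat),
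\]
and $\alpha-45\eps>0.667$.
\end{proof}

\begin{remark}
The separation also holds for the usual integrality gap of maximizing non-negative profits. Such instances have $c\leq0$, so $\bar v\leq0$ and $-\vip\geq0.667\,(-v_\mat)$ for large $n$. The gap of the matching formulation is therefore at most $1/0.667<\frac32$. The gap of the traditional formulation is at least $\frac32$: give profit $1$ to the three matches of a triangle in round $1$, and use the fractional point from Lemma~\ref{lem:compare}.
\end{remark}

\section{Approximation algorithms}\label{sec:alg}

In this section, we check that the construction is efficient, and we transfer it to Latin squares.

\begin{corollary}\label{cor:alg}
A randomized polynomial-time algorithm finds a schedule $Z$ with $\bar v-\E\,c(Z)\geq0.667\,(\bar v-\vip)$. In particular, for non-negative profits, its expected profit is at least $0.667$ times the optimum.
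\end{corollary}
\begin{proof}
Instances with boundedly many teams are solved by enumeration. Otherwise, we follow the proof of Theorem~\ref{th:main}. Three steps need comment.

First, we color $G_r$ with the algorithm of Sanders and Steurer~\cite{SS}. It uses at most $\chi'+\sqrt{9\chi'/2}$ colors, which is at most $J$ if $J$ is large.

Second, each edge vector in Lemma~\ref{lem:fill} lies in the convex hull of the matchings of two consecutive sizes. Linear optimization over this polytope reduces to weighted matching, so a convex decomposition can be found in polynomial time~\cite{GLS}.

Third, given $\xi$ and the colorings, the parameters of the bidding and the probabilities $\Pr(\tau\in S_0)$ and $f_\tau$ depend only on bounded parts of $\Gamma$. The probabilities by which we divide are bounded away from zero. Simulation thus estimates all of them within a factor $1\pm1/n$, with probability $1-o(1)$. The tolerances in Lemma~\ref{lem:local} and Proposition~\ref{prop:complete} absorb these errors, and $\alpha$ changes by $o(1)$ in~\eqref{eq:marginals}. Drawing real numbers with polynomially many bits changes the outcome with probability $o(1)$.

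We return the best cyclic shift of the rounds of the computed schedule, or of an arbitrary schedule if a step fails. This always has cost at most $\bar v$. Events of probability $o(1)$ therefore cost only $o(1)(\bar v-\vip)$, which the strict inequality $\alpha-45\eps>0.667$ absorbs.
\end{proof}

\begin{corollary}
Given a non-negative weight for each triple of a row, a column and a symbol, there are randomized polynomial-time $0.667$-approximation algorithms for finding a partial Latin square of maximum weight and a complete Latin square of maximum weight.
\end{corollary}
\begin{proof}
Regard rows and columns as teams, cells as matches, and the $n$ symbols as rounds. In the partial case, solve the relaxation that has a variable for each symbol and matching~\cite{KRS}, and apply Lemma~\ref{lem:bidding} with large $L$.

In the complete case, each resource is used by $n$ fixtures, so $n$ replaces $n-1$ throughout. As $K_{n,n}$ is bipartite, $P_\tra=P_\mat$ and Lemma~\ref{lem:compare} is not needed. Only the repair step changes further. Let $D_1$ and $D_2$ be the rows and the columns in $D$. We require (a) for each of them and permute them separately. By (b), each symbol still occurs at least $n-|D|$ times after the deletion. Ryser's theorem~\cite{Ryser} states that an $a\times a'$ Latin rectangle on $n$ symbols extends to a Latin square of order $n$ if each symbol occurs at least $a+a'-n$ times. The extension is found by bipartite edge coloring. With $a=n-|D_1|$ and $a'=n-|D_2|$, this replaces Lemma~\ref{lem:embed}.
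\end{proof}

\section{An extension: $k$-round robin tournaments}\label{sec:kRR}

In a $k$-round robin tournament, there are $k(n-1)$ rounds and each match is played $k$ times. We consider the version without phases or venues. The relaxations arise by requiring $x(m)=k$ for each match $m$, and we write $\rho^k_f(n)$ for their integrality ratios. Let $\gamma_k=1-k^ke^{-k}/k!$.

We use the following known fact on contention resolution for uniform matroids~\cite{Yan,CVZ2,KS}. If bidders appear independently, with probabilities summing to at most $k$, then one can select at most $k$ of those that appear so that each is selected with at least $\gamma_k$ times its probability of appearing.

\begin{theorem}\label{th:kRR}
Fix $k\geq2$. Then $\lambda_n\rho^k_\mat(n)\leq\rho^k_\tra(n)\leq\lambda_n$ for every even $n\geq6$, and $\rho^k_\mat(n)\geq\gamma_k-o(1)$ as $n\to\infty$.
\end{theorem}
\begin{proof}
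The vector $b$ still has entries $1/(n-1)$. Lemma~\ref{lem:compare} holds with the same proof, using $x_{m,r}=(k-x_{m,1})/(k(n-1)-1)$ for $r\neq1$. This gives the first statement.

Fix $0<\alpha<\gamma_k$. The proof of Lemma~\ref{lem:local} now gives $k(1-5\eta/4)\leq\xi(m)\leq k$ for matches, and the same bounds as before for slots. In place of Lemma~\ref{lem:bidding}, let each match $m$ select at most $k$ of the rounds $r$ with $m\in N_r$, using the fact above. At most $kJ$ rounds are involved for each match. For large $L$, we can thin the result to marginals $\alpha\xi$, with deletion probabilities bounded away from zero. Next, replace each match by $k$ labeled copies, and assign its rounds to distinct copies uniformly at random. Regard the copies as resources. We obtain a $\Lambda$-local partial schedule, with $\Lambda=\Lambda(k,\alpha,\eta)$, in which each resource is free with a probability within $2\eta$ of $1-\alpha$.

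Each resource is now used by $k(n-1)$ fixtures, and two resources are used together by at most $k$. In Lemma~\ref{lem:fill} and in the definition of $\pi$, replace $n-1$ by $k(n-1)$, and take $\delta=q\eps^3/(5k)$. Lemma~\ref{lem:fill} is unaffected by parallel edges. In Proposition~\ref{prop:complete}, the numbers of exceptional pairs and of independent classes become $O(k\Lambda)$. In condition (c) of Lemma~\ref{lem:repair}, we ignore the at most $k$ rounds in which $i$ meets $j$, and each team affects the count by at most $2k$. The bound of that lemma then holds for the event that some copy of $m$ is played in round $r$, provided that none was before. Here $\varphi$ counts the free copies of $m$ and the free slots, so $\E\varphi\leq(k+2)\eps^3$.

Forgetting the labels, we obtain~\eqref{eq:marginals} with $4k+16$ in place of $20$. The proof of Theorem~\ref{th:main} gives $\rho^k_\mat(n)\geq\alpha-9(k+4)\eps$ for large $n$. Let $\alpha\to\gamma_k$ and $\eps\to0$.
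\end{proof}

For double round robin tournaments, $\gamma_2=1-2/e^2>0.729$. Moreover, $1-\gamma_k\sim1/\sqrt{2\pi k}$. Letting first $n$ and then $k$ tend to infinity, the integrality ratio of the matching formulation tends to $1$, and that of the traditional formulation tends to exactly $\frac23$.

\section{Conclusion}\label{sec:conclusion}

For large tournaments, the matching formulation has a strictly better integrality ratio than the traditional and the permutation formulation. On a single instance, the savings of the relaxations differ by a factor of at most $1/\lambda_n$, and this factor is attained.

We have not determined the ratios for single round robin tournaments. The constant $0.667$ suffices for the separation, and we do not expect it to be tight. It is also open whether $\rho_\tra(n)$ tends to $\frac23$. Finally, our completion argument needs a very large number of teams, and it would be useful to know whether $\rho_\mat(n)>\rho_\tra(n)$ holds for every even $n\geq6$.

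\end{document}
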